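# A sharp dimension threshold for root-N estimation of marginal welfare effects with Gaussian autoregressive states

Claude

*Autonomous unpublished manuscript*

## 1 Set-Up

### 1.1 Motivating example

Our target is a weighted average of a value function,

$$\theta_0=\mathbb E\,w(x)V(x),\qquad V(x)=U(x)+\beta\,\mathbb E[V(x')\mid x]. \tag{1}$$

Here $x\in\mathbb R^d$ is the state, $x'$ is its successor, $\beta\in(0,1)$ is known, and $U$ is expected current utility under optimal choice. The data are $N$ independent transitions $(x_i,x_i')$ from the stationary process.

Chernozhukov, Newey and Semenova (2019), henceforth CNS, estimate $\theta_0$ at the root-$N$ rate, allowing $d\ge N$, when the first stage is accurate enough. The later version of their paper obtains such a first stage from sparsity. We ask how large $d$ can be without sparsity, and give the exact answer in the following model.

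**ASSUMPTION 1 (Stationary Gaussian autoregression).**

A. $x\sim N(0,I_d)$ and $x'=Ax+e$, where $e\sim N(0,I-AA^\top)$ is independent of $x$. The matrix $A$ is unknown and is restricted only by $\|A\|<1$ in operator norm.

B. $w(x)=c^\top x$ for a known $c$, and $U$ is known and square integrable. The vectors $c$ and $b:=\mathbb E\,xU(x)$ have unit length.

Any stationary Gaussian VAR(1) with nonsingular innovations has the form A after standardization. Thus A says that the stationary law is known and the dynamics are not. The weight in B gives the marginal welfare effect of shifting the state distribution in direction $c$. When $c$ is a coordinate vector, this is an average partial effect. The function $U$ is known, for instance, in a logit model with exogenous states and known utilities.

Since $\mathbb E[x_0\mid x_k]=(A^k)^\top x_k$ along a trajectory,

$$\theta_0=\theta(A)=\sum_{k\ge0}\beta^k\,b^\top A^kc=b^\top R_\beta c,\qquad R_\alpha:=(I-\alpha A)^{-1}. \tag{2}$$

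Let $d/N\to\gamma\in(0,\infty)$. We show that, under Assumption 1, $\theta_0$ can be estimated at the root-$N$ rate uniformly in $A$ **if and only if**

$$\gamma<\gamma_*(\beta):=\min_{|r|<1}\frac{(1+r^2)(1-\beta r)^2}{\beta^2(1-r^2)}. \tag{3}$$

The minimax mean squared error, multiplied by $N$, diverges like $1/(\gamma_*-\gamma)$ as $\gamma\uparrow\gamma_*$. Above $\gamma_*$, every estimator loses a power of $N$.

| $\beta$ | 0.5 | 0.777 | 0.9 | 0.95 | 0.99 |
|---|---|---|---|---|---|
| $\gamma_*(\beta)$ | 3.46 | 1.00 | 0.42 | 0.205 | 0.040 |

So an impatient agent may have more state variables than there are observations, whereas $\gamma_*\sim4(1-\beta)$ as $\beta\to1$.

The first-order condition in (3) is $\beta=2r/(1+2r^2-r^4)$. Its right side is increasing, so there is a unique minimizer $\rho\in(0,1)$. We put

$$s=\frac{1-\rho^2}{1+\rho^2},\qquad \tau=\frac{\rho}{1+\rho^2},\qquad \bar\beta=\frac{\beta}{1-\beta\rho}=\frac{2\rho}{1-\rho^4},\qquad\text{so that}\quad \gamma_*=\frac1{s\bar\beta^2}. \tag{4}$$

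### 1.2 Failure of the first stage

The orthogonal moment of CNS requires a consistent estimate of $\lambda(x)=\sum_k\beta^k\mathbb E[w(x_{-k})\mid x]$, which here equals $x^\top R_\beta c$. No uniformly consistent estimate exists when $\gamma>0$. To see this, take $A=tvc^\top$ with a unit vector $v\perp c$. Then $R_\beta c=c+\beta tv$, and the Kullback–Leibler divergence from $A=0$ is $-\frac N2\log(1-t^2)$. Apply Fano's inequality to an exponentially large packing of the vectors $v$, with a small fixed $t$.

The higher-order corrections of Shi et al. (2021) relax the first-stage rates, but their root-$N$ theory still needs convergence at some polynomial rate. The lower bounds of Jin and Syrgkanis (2025) concern regression functionals with black-box first stages and do not give a critical dimension.

For static generalized linear models with a known Gaussian design, Chen, Liu and Mukherjee (2024) dispense with the first stage and attain the root-$N$ rate at every finite $\gamma$. The same is possible for each single term of (2). The threshold (3) comes from the infinite horizon.

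### 1.3 Corrections of all orders

Stationarity supplies a control variate. Define

$$Z_i=x_i'x_i^\top-\tau\,(x_ix_i^\top+x_i'x_i'^\top-2I),\qquad \widehat m_k=\frac1{(N)_k}\sum_{i_1,\dots,i_k\ \text{distinct}}b^\top Z_{i_1}\cdots Z_{i_k}c,$$

where $(N)_k=N!/(N-k)!$ and $\widehat m_0=b^\top c$. Then $\mathbb E\widehat m_k=b^\top A^kc$.

Such statistics appear in Robins et al. (2008). The closest construction is that of Kong and Valiant (2018), who combine them with polynomial approximation of a matrix inverse. Their error bounds contain a factor $k^{O(k)}$, whereas a sharp threshold requires the exact exponential growth of the variance in $k$. Lemma 4 shows that the single coefficient $\tau$ keeps the relevant growth factor at most $d/(N\gamma_*)$ for every $A$, including non-normal ones.

We sum the series after a conformal change of variable, a classical device for analytic continuation. For a small $\delta>0$ let $\phi(t)=-\delta\log(1-t)$, $t_0=1-e^{-\beta/\delta}$ and $L=\lceil\log^2N\rceil$. Let $\omega_k$ be the degree-$L$ Taylor polynomial of $\phi^k$ about zero, evaluated at $t_0$. The estimator is

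$$\widehat\theta=\sum_{k=0}^L\omega_k\widehat m_k. \tag{5}$$

### 1.4 A least favorable law of motion

In the hard instances every coordinate has persistence $\rho$. In addition, a shock travels from $c$ to $b$ along a chain of hidden directions, and the sign of the last link is unknown. The end links are strong enough to be detected, so a direct comparison with $A=\rho I$ fails. We instead condition on the data from the interior of the chain. We then control the posterior correlation between its two ends by a second moment calculation, in the tradition of Mossel, Neeman and Sly (2015).

## 2 Asymptotic Theory

**ASSUMPTION 2 (Dimension).** $\beta$ is fixed and $d/N\to\gamma\in(0,\infty)$.

Write $\kappa=\gamma/\gamma_*$. Constants $C_\beta$ depend only on $\beta$, and constants $C$ may also depend on $\gamma$.

**Theorem 1 (Upper bound).** *Let Assumptions 1 and 2 hold. If $\kappa<1$, there is $\delta=\delta(\beta,\gamma)$ for which (5) satisfies*

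$$\limsup_{N\to\infty}\ \sup_A\ N\,\mathbb E(\widehat\theta-\theta(A))^2\le\frac{C_\beta}{1-\kappa}.$$

*For every $\kappa$, some estimator has maximal mean squared error $O(N^{-\delta_1})$, where $\delta_1=\delta_1(\beta,\gamma)>0$.*

**Theorem 2 (Lower bound).** *Let Assumptions 1 and 2 hold. There is a sequence $\Delta_N$ such that, for large $N$, every estimator $\widetilde\theta$ satisfies*

$$\sup_A\ \mathbb P\big(|\widetilde\theta-\theta(A)|\ge\Delta_N\big)\ge\tfrac13,$$

*and*

1. *$N\Delta_N^2\ge C_\beta^{-1}\kappa/(1-\kappa)$ if $\kappa<1$;*
2. *$N\Delta_N^2\to\infty$ if $\kappa=1$;*
3. *$N\Delta_N^2\ge N^{\delta_2}$, where $\delta_2=\delta_2(\beta,\gamma)>0$, if $\kappa>1$.*

*The supremum may be restricted to matrices with $\operatorname{rank}(A-\rho I)\le\log N$.*

Theorem 2 applies to every larger model, including those with unknown covariance or action-dependent transitions. For linear $U$, not knowing the covariance changes the critical ratio by a bounded factor.

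**Theorem 3 (Unknown stationary covariance).** *Let the state follow a centered stationary Gaussian VAR(1) with unknown $A$, unknown covariance $\Sigma$ and nonsingular innovations. Let $U(x)=b^\top x$, so that the marginal effect in direction $c$ is still (2). Let $\widehat A$ be the least squares estimator. If Assumption 2 holds with $\gamma<1-\beta^2$, then, uniformly in $(A,\Sigma)$,*

$$b^\top(I-\beta\widehat A)^{-1}c-\theta(A)=O_P\big(N^{-1/2}\,|\Sigma^{1/2}b|\,|\Sigma^{-1/2}c|\big).$$

Taking $r=\beta$ in (3) gives $\gamma_*\le(1-\beta^2)(1+\beta^{-2})$. Hence Theorems 2 and 3 locate the critical ratio in this model within the factor $1+\beta^{-2}$.

**Remark 1 (Inference).** In the setting of Theorems 1 and 2, uniformly valid 95% confidence intervals of length $O(N^{-1/2})$ exist exactly when $\gamma<\gamma_*$; existence follows from Chebyshev's inequality. If $\mathbb EU^4$ is bounded, the variance of the CNS moment is bounded in $d$ and $A$. By part 1 of Theorem 2, no estimator can then be uniformly equivalent to its sample average once $\gamma$ is close enough to $\gamma_*$.

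**Remark 2 (Scope).** We do not determine the exact exponent above the threshold, the exact threshold for unknown $\Sigma$, or the limit law of (5). The upper bounds take $U$ as known, and we do not study the cost of computing (5).

## 3 Appendix

All statements are for large $N$. We write $\|\cdot\|_F$ for the Frobenius norm, $\kappa_N=d/(N\gamma_*)$, $\beta_1=(1+\beta)/2$ and $A_{\rm sym}=(A+A^\top)/2$.

Let $z$ be the $d\times2$ matrix with columns $z_\pm=(x\pm x')/2$, and put $\Sigma_{\mu\nu}=\mathbb Ez_\mu z_\nu^\top$. Then $\Sigma_{\pm\pm}=(I\pm A_{\rm sym})/2$ and $\Sigma_{+-}=-\Sigma_{-+}=(A-A^\top)/4$. Moreover,

$$W:=Z-A=z\Gamma z^\top-\mathbb E\,z\Gamma z^\top,\qquad \Gamma=\begin{pmatrix}1-2\tau&1\\-1&-1-2\tau\end{pmatrix}.$$

For complex $\alpha$ with $|\alpha|\le\beta_1$, let $\xi=\alpha N^{-1/2}z^\top R_\alpha\tilde z$, where $\tilde z$ is an independent copy of $z$. For independent copies $\xi_1,\xi_2,\dots$ of this $2\times2$ matrix, define

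$$\Lambda_l(\alpha)=\mathbb E\|\xi_1\Gamma\cdots\xi_l\Gamma\|_F^2,\qquad\Lambda_0=2.$$

**Lemma 4 (Growth factor).** *The following hold uniformly in $A$ and $l\ge0$.*

1. *$\Lambda_l(\alpha)\le C_\beta\kappa_N^l$ for $\alpha\in[0,\beta]$.*
2. *$\Lambda_l(\alpha)\le C^{l+1}$ for $|\alpha|\le\beta_1$.*
3. *If $\kappa<1$, there are $q\in[\frac12,1)$ and $\delta\in(0,\frac{1-\beta}4)$ such that $\Lambda_l(\alpha)\le Cq^l$ for all $\alpha$ within distance $2\delta$ of $[0,\beta]$.*

*Proof.* **Step 1. A $2\times2$ recursion.** Let $\alpha\in(0,\beta]$, the case $\alpha=0$ being trivial, and write $R=R_\alpha$. Define

$$J_{\mu\nu}=\Gamma_{\mu\nu}^2>0,\qquad T_{\mu\nu}=\frac{\alpha^2}N\operatorname{tr}(\Sigma_{\mu\mu}R\,\Sigma_{\nu\nu}R^\top)\ge0.$$

For a real symmetric $M$, antisymmetry of $\Sigma_{+-}$ shows that $\mathbb E\,\xi M\xi^\top$ is diagonal, with diagonal $T\operatorname{diag}(M)$. For a diagonal $M$, the diagonal of $\Gamma M\Gamma^\top$ is $J\operatorname{diag}(M)$. Hence $\Lambda_l=\mathbf 1^\top(TJ)^l\mathbf 1$.

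Let $r_0$ be the Perron root of $TJ$, with eigenvector $v\ge0$ and $\mathbf 1^\top v=1$. Positivity of $J$ gives $J\mathbf 1\le C_\beta Jv$, so $\Lambda_l\le C_\beta r_0^l$. For part 1 it remains to prove $r_0\le\kappa_N$.

**Step 2. $T$ is symmetric.** The matrix $B_\alpha=I-\alpha A_{\rm sym}$ is the symmetric part of $R^{-1}$. Therefore

$$RB_\alpha R^\top=R^\top B_\alpha R=(R+R^\top)/2.$$

Taking traces gives $\operatorname{tr}(RA_{\rm sym}R^\top)=\operatorname{tr}(R^\top A_{\rm sym}R)$, which is equivalent to $T_{+-}=T_{-+}$.

**Step 3. Splitting $J$.** Let $\pi(r)=\frac12(1+r,1-r)^\top$. Then

$$\pi(\rho)^\top J\pi(r)=1+2\tau^2-2\tau(\rho+r)+2\tau^2\rho r=s\,\frac{1-\beta r}{1-\beta\rho}. \tag{6}$$

Indeed, by (4), both affine functions equal $s$ at $r=\rho$ and have slope $-2\rho/(1+\rho^2)^2$.

Put $\ell=J\pi(\rho)/\sqrt s$, a positive vector. The matrix $J-\ell\ell^\top$ annihilates $\pi(\rho)$, and $\det J<0$. Hence $J=\ell\ell^\top-\tilde\ell\tilde\ell^\top$ for some real $\tilde\ell$. Since $J_{\mu\mu}>0$, we have $|\tilde\ell_\mu|\le\ell_\mu$.

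If $r_0\neq0$, it is a real eigenvalue of $\operatorname{diag}(1,-1)[\ell,\tilde\ell]^\top T[\ell,\tilde\ell]$. By Step 2, the symmetric part of this matrix is $\operatorname{diag}(\ell^\top T\ell,-\tilde\ell^\top T\tilde\ell)$. Because $T$ has nonnegative entries, $|\tilde\ell^\top T\tilde\ell|\le\ell^\top T\ell$. Thus $r_0\le\ell^\top T\ell$.

**Step 4. The trace bound.** By (6), $\sum_\mu\ell_\mu\Sigma_{\mu\mu}=\sqrt s\,B_\beta/(1-\beta\rho)$. Also $0\preceq\alpha B_\beta\preceq\beta B_\alpha$. Consequently

$$\ell^\top T\ell=\frac{s\,\alpha^2\operatorname{tr}(B_\beta RB_\beta R^\top)}{N(1-\beta\rho)^2}\le\frac{s\bar\beta^2}N\big\|B_\alpha^{1/2}RB_\alpha^{1/2}\big\|_F^2\le\frac{s\bar\beta^2d}N=\kappa_N.$$

For the last inequality, the inverse of $B_\alpha^{1/2}RB_\alpha^{1/2}$ is the identity plus an antisymmetric matrix, so its singular values are at least one.

**Step 5. Complex $\alpha$.** Consider the $4\times4$ matrix $X_\alpha=\mathbb E[\xi\Gamma\otimes\overline{\xi\Gamma}]$. Its entries are fixed linear combinations of the numbers $|\alpha|^2N^{-1}\operatorname{tr}(R_\alpha\Sigma_{\nu\nu'}R_\alpha^*\Sigma_{\mu'\mu})$. They are bounded and Lipschitz in $\alpha$, uniformly in $A$ and $N$. By independence, $\|X_\alpha^l\|$ and $\Lambda_l(\alpha)$ agree up to absolute constants. This proves part 2.

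By part 1, $X_\alpha$ has spectral radius at most $\kappa_N$ on $[0,\beta]$. The spectral radius is uniformly continuous on bounded sets of matrices. If $\kappa<1$, it is therefore at most some $q'<1$ on a fixed neighborhood of $[0,\beta]$. Choose $q\in(\max\{q',\frac12\},1)$. By compactness, the resolvents of these matrices are uniformly bounded on the circle of radius $q$. Cauchy's formula gives part 3. ∎

Define

$$F_j(\alpha)=\frac{\alpha^j}{(N)_j}\sum_{i_1,\dots,i_j\ \text{distinct}}b^\top R_\alpha W_{i_1}R_\alpha\cdots W_{i_j}R_\alpha c,\qquad F_0(\alpha)=b^\top R_\alpha c.$$

Terms of different orders are orthogonal, because the $W_i$ are independent and centered.

**Lemma 5 (Variance of the $j$-th correction).** *Let $|\alpha|\le\beta_1$. Suppose $\Lambda_l(\alpha)\le Mq^l$ for all $l$, where $M$ is fixed and $q\ge\frac12$. Then $N\,\mathbb E|F_j(\alpha)|^2\le C_\beta Mq^{j-1}$ for $1\le j\le L$.*

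*Proof.* **Step 1. Diagrams.** Let $P(1,\dots,j)=\alpha^jb^\top R_\alpha W_1R_\alpha\cdots W_jR_\alpha c$. Then

$$\mathbb E|F_j|^2=\frac1{(N)_j}\sum_{\sigma}\mathbb E\,P(1,\dots,j)\,\overline{P(\sigma(1),\dots,\sigma(j))},$$

where $\sigma$ ranges over permutations.

In each of the two products, an observation contributes a left vector $z_\mu$ and a right vector $z_\nu^\top$. Apply Wick's formula to these four vectors. Centering removes the pairing within a product. Two pairings remain: *parallel* (left with left, right with right) and *crossed*. A *diagram* consists of $\sigma$ and one pairing for each observation.

Call each factor $R_\alpha$ a *link*. Attach a factor $\alpha$ to each of the $j-1$ inner links of a product; the remaining $\alpha$ has modulus below one. For fixed signs $\mu,\nu$, the pairings join the links, through matrices $\Sigma_{\mu\nu}$, into closed loops and two open strands ending at $b$ or $c$. A loop contributes a trace and alternates between the two products. It therefore has two links, in which case we call it *short*, or at least four.

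A short loop joins two observations that are adjacent in both products. Either both are parallel and keep their order, or both are crossed and reverse it. Call a maximal string of observations joined by short loops a *run*. A diagram with $r$ runs is determined by their lengths, their order in the second product and their types. There are at most $\binom{j-1}{r-1}r!\,2^r\le2(2j^2)^{r-1}$ such diagrams.

**Step 2. One diagram.** Take a run of length $l$. Fix the four signs at its ends and sum its factors $\Gamma$ and its short loops over the other signs. For a parallel run the result is an entry of

$$N^{l-1}\,\mathbb E\big[\Gamma\xi_1\Gamma\cdots\xi_{l-1}\Gamma\otimes\overline{\Gamma\xi_1\Gamma\cdots\xi_{l-1}\Gamma}\big].$$

For a crossed run, the second product is $\Gamma\xi^\dagger_{l-1}\Gamma\cdots\xi_1^\dagger\Gamma$, where $\xi^\dagger=\alpha N^{-1/2}\tilde z^\top R_\alpha z$ has the same law as $\xi$. In both cases Cauchy–Schwarz bounds the entry by $C_\beta M(qN)^{l-1}$.

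There remain $2(r-1)$ inner links, which form at most $(r-1)/2$ loops. Each link has norm at most $C_\beta$, each $\Sigma_{\mu\nu}$ has norm at most one, and each trace costs a factor $d$. Summing over the $16^r$ end signs bounds the diagram by $(C_\beta M)^r(qN)^{j-r}d^{(r-1)/2}$.

**Step 3. Summation.** We obtain

$$\mathbb E|F_j|^2\le\frac{C_\beta M(qN)^{j-1}}{(N)_j}\sum_{r\ge1}\Big(\frac{C_\beta Mj^2\sqrt d}{qN}\Big)^{r-1}.$$

Uniformly in $j\le L$, both the series and $N^j/(N)_j$ tend to one. ∎

We now construct the priors for Theorem 2. Replacing $b$ by $-b$ if necessary, assume $b^\top c\ge0$. Choose orthonormal $v_1,v_2$ such that

$$c=c_1v_1+c_2v_2,\qquad b=c_2v_1+c_1v_2,\qquad c_1\ge c_2\ge0.$$

Identify their orthogonal complement with $\mathbb R^n$, where $n=d-2$.

Fix a sufficiently small $g>0$, depending on $(\beta,\gamma)$. Constants $C$ below do not depend on $g$. Let $1\le K\le\delta_0\log N$, where $\delta_0=\delta_0(\beta,\gamma,g)$ is small. Put

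$$\eta=\frac{g^2N}{sn}\le\frac1{15},\qquad \kappa'=\frac{\bar\beta^2g^2}{\eta}=\frac n{N\gamma_*}\to\kappa.$$

Define $a,\epsilon>0$ and a unit vector $f\in\mathbb R^K$ by

$$\epsilon^2f_j=a\,(\bar\beta g/\eta)^{j-1},\qquad a^2=\frac{s^2n\,e^{-5K\eta}}{1024\,N^2\sum_{j=0}^{K-1}\kappa'^j}. \tag{7}$$

For small $\delta_0$ we have $\epsilon^2\le N^{-0.45}$.

Let $u_1,\dots,u_K$ be the standard basis of $\mathbb R^K$, and let $\Pi$ be the shift, $\Pi u_j=u_{j+1}$ with $\Pi u_K=0$. Draw an $n\times K$ matrix $E$ with independent $N(0,1/n)$ entries, conditioned on the convex set $\mathcal E=\{\|E\|\le2\}$. For $\sigma=\pm1$ set

$$S=\epsilon\,Eu_1v_1^\top+g\,E\Pi E^\top+\sigma\epsilon\,v_2(Ef)^\top,\qquad A_\sigma=\rho I+S-\rho^2S^\top. \tag{8}$$

Then $\|A_\sigma\|<1$, and $A_\sigma-\rho I$ has rank at most $K+2\le\log N$.

**Lemma 6 (Separation).** *There are nonrandom $\bar\theta$ and $\Delta>0$ such that $\theta(A_\sigma)=\bar\theta+\sigma\Delta+o_P(\Delta)$ and*

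$$N\Delta^2\ge C_\beta^{-1}e^{-CKg^2}\sum_{j=1}^K\kappa'^j. \tag{9}$$

*Proof.* Write $B=S-\rho^2S^\top$, so that $I-\beta A_\sigma=(1-\beta\rho)(I-\bar\beta B)$. Use the subscript $v$ for the span of $v_1,v_2$ and $h$ for its complement. By the Schur complement formula, the $vv$ block of $(I-\bar\beta B)^{-1}$ is

$$I+\bar\beta^2B_{vh}(I-\bar\beta B_{hh})^{-1}B_{hv}+O(\epsilon^4).$$

Here $B_{hv}=\epsilon E[u_1,-\sigma\rho^2f]$ and $B_{vh}=\epsilon[-\rho^2u_1,\sigma f]^\top E^\top$. With $Y=(I-\bar\beta g(\Pi-\rho^2\Pi^\top))^{-1}$,

$$E^\top(I-\bar\beta B_{hh})^{-1}E=Y+O(\|E^\top E-I\|)=Y+O_P(\sqrt{K/N}).$$

After this substitution the diagonal entries do not involve $\sigma$. Hence $\theta(A_\sigma)=\bar\theta+\sigma\Delta+O_P(N^{-0.9})$, where

$$\Delta=\frac{\bar\beta^2\epsilon^2}{1-\beta\rho}\big(c_1^2\,f^\top Yu_1+\rho^4c_2^2\,u_1^\top Yf\big).$$

Cramer's rule for a tridiagonal matrix gives $Y_{j1}=(\bar\beta g)^{j-1}D_{K-j}/D_K$ and $Y_{1j}=(-\rho^2)^{j-1}Y_{j1}$. Here $D_0=D_1=1$ and $D_k=D_{k-1}+(\bar\beta g\rho)^2D_{k-2}$. Thus $Y_{j1}\ge(\bar\beta g)^{j-1}e^{-K\bar\beta^2g^2}$ and $|Y_{1j}|\le Y_{j1}$. Since $c_1^2\ge\frac12\ge c_2^2$,

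$$\Delta\ge\tfrac12\bar\beta^2(1-\rho^4)\,e^{-K\bar\beta^2g^2}\,a\sum_{j=0}^{K-1}\kappa'^j.$$

Substituting (7) gives (9). For small $\delta_0$, (9) implies $\Delta\ge N^{-0.6}$, so the remainder is $o_P(\Delta)$. ∎

Define

$$p=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{-1/2}\begin{pmatrix}0&-\rho^2\\1&0\end{pmatrix}\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}^{-1/2},\qquad \operatorname{tr}pp^\top=\frac1s,\quad\operatorname{tr}p^2=-\frac{\rho^2}s. \tag{10}$$

The two traces follow by direct multiplication. Write $\mathbf E=I_2\otimes E$ and $H=\mathbf Eh\mathbf E^\top$, where

$$h=g(p\otimes\Pi+p^\top\otimes\Pi^\top)-\epsilon^2(pp^\top\otimes u_1u_1^\top+p^\top p\otimes ff^\top).$$

Note that $\|h\|\le Cg$ and that $h$ does not involve $\sigma$.

Given $E$, let $D$ be a $2n\times N$ matrix with independent columns $D_i\sim N(0,I+\nu_iH)$, where $\nu_i=2$ for $i\le4$ and $\nu_i=1$ otherwise. With independent noise, let

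$$y=t\,(Eu_1,\ \sigma Ef)+N(0,I_{2n}),\qquad t^2=4N\epsilon^2/s. \tag{11}$$

**Lemma 7 (Reduction).** *Up to an event of probability $o(1)$, the sample under $A_\sigma$ can be simulated from $(D,y)$ without knowledge of $(E,\sigma)$.*

*Proof.* Whiten each coordinate pair of $(x,x')$ by the inverse square root in (10). The covariance becomes $I+p\otimes S+p^\top\otimes S^\top$. The coordinates along $v_1,v_2$ form a standard Gaussian $4\times N$ matrix $X$. Given $X$, the other coordinates equal $MX$ plus independent $N(0,I+H)$ columns, where

$$M=\epsilon\,[\,p\otimes Eu_1,\ \sigma p^\top\otimes Ef\,].$$

Apply the rotation of sample indices that sends $X$ to $[(XX^\top)^{1/2},0]$. The last $N-4$ columns then have the law of $D_5,\dots,D_N$. The first four have mean $M(XX^\top)^{1/2}$.

By (10), $2\sqrt NM$ is a known isometric image of $t(Eu_1,\sigma Ef)$. From $y$ we can therefore generate $2\sqrt NM$ plus standard Gaussian noise. Draw $X$, and multiply on the right by $(XX^\top/4N)^{1/2}$. On the event $\|XX^\top\|\le2N$, whose probability tends to one, add independent noise to make the total noise covariance $I/2$. Finally add $[D_1,\dots,D_4]/\sqrt2$. The four columns now have the required mean and covariance $I+H$. ∎

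Let $\mathcal D=\{\|D\|\le\sqrt{2n}+2\sqrt N\}$ and $\mathcal K(D)=\mathbb E[Eu_1(Ef)^\top\mid D]$.

**Lemma 8 (Posterior of the chain).**

1. *For $D\in\mathcal D$, the law of $E$ given $D$ is symmetric and $n/2$-strongly log-concave.*
2. *With probability tending to one, $D\in\mathcal D$ and $t^4\|\mathcal K\|_F^2\le\frac1{16}+o(1)$.*

*Proof.* **Step 1. Log-concavity.** Let $P_0$ be the standard Gaussian law for $D$. The log-likelihood relative to $P_0$ is

$$l(E,D)=-\tfrac12\sum_i\Big[D_i^\top\big((I+\nu_iH)^{-1}-I\big)D_i+\log\det(I+\nu_iH)\Big].$$

It is even in $E$. Along a direction $\dot E$ we have $\|\dot H\|_F\le Cg\|\dot E\|_F$, and $\ddot H$ has nuclear norm at most $Cg\|\dot E\|_F^2$. Hence, on $\mathcal E\times\mathcal D$ and for small $g$,

$$|\ddot l|\le Cg\,(N+\|D\|^2)\|\dot E\|_F^2\le\tfrac n2\|\dot E\|_F^2.$$

The prior has curvature $n$, which proves part 1. By Theorem 10 the posterior has Poincaré constant $2/n$.

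**Step 2. Concentration under $P_0$.** Let $\Psi(D)=n\|\mathcal K\|_F^2$. On $\mathcal D$, Step 1 gives $\|\mathcal K\|\le2/n$. The derivative of $\Psi$ in a unit direction $\dot D$ is

$$2n\operatorname{Cov}\big((Eu_1)^\top\mathcal KEf,\ \partial_{\dot D}l\ \big|\ D\big).$$

As functions of $E$, the two arguments have Lipschitz constants $8/n$ and $C\sqrt N$. So $\Psi$ is $CN^{-1/2}$-Lipschitz on the convex set $\mathcal D$. Apply Gaussian concentration to a Lipschitz extension. For some number $\psi$, the set

$$\mathcal B=\mathcal D^c\cup\{|\Psi-\psi|>N^{-1/4}\}$$

has $P_0(\mathcal B)\le e^{-\sqrt N/C}$.

**Step 3. Change of measure.** Let $\mathcal L(D)$ be the prior mean of $e^{l(E,D)}$. Take independent prior draws $E_1,\dots,E_4$. For a column with $\nu_i=\nu$, put

$$M_k=I-(I+\nu H_k)^{-1}=\mathbf E_k\tilde h_k\mathbf E_k^\top,\qquad\|\tilde h_k\|\le Cg.$$

The logarithm of the $P_0$-mean of the product of its four likelihood ratios is

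$$\tfrac12\sum_k\log\det(I-M_k)-\tfrac12\log\det\Big(I-\sum_kM_k\Big)=\sum_{m\ge2}\frac1{2m}\Big[\operatorname{tr}\Big(\sum_kM_k\Big)^m-\sum_k\operatorname{tr}M_k^m\Big]. \tag{12}$$

Every surviving trace contains at least two factors $\mathbf E_k^\top\mathbf E_{k'}$ with $k\ne k'$. So (12) is at most $Cg^2\max_{k\ne k'}\|E_k^\top E_{k'}\|_F^2$ in absolute value. The same holds for two draws.

Write $Q=E_1^\top E_2$. Before conditioning on $\mathcal E$,

$$\sqrt n\,Q=G\,(E_2^\top E_2)^{1/2}, \tag{13}$$

where $G$ is a standard Gaussian $K\times K$ matrix independent of $E_2$. For small $g$ it follows that

$$\mathbb E_0\mathcal L^4\le C\,\mathbb Ee^{\|G\|_F^2/4}\le e^{CK^2}.$$

The true law of $D$ is $P_1=\mathcal LP_0$. Define also $P_2=\mathcal L^2P_0/\mathbb E_0\mathcal L^2$. By Cauchy–Schwarz, both give $\mathcal B$ probability $o(1)$. Since $\Psi\ge0$, we get $\psi\le2\mathbb E_2\Psi+N^{-1/4}$. Thus, with $P_1$-probability tending to one,

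$$D\in\mathcal D,\qquad\Psi\le2\,\mathbb E_2\Psi+2N^{-1/4}. \tag{14}$$

**Step 4. Computing $\mathbb E_2\Psi$.** For two draws, $(I+\nu H_1)(I-M_1-M_2)(I+\nu H_2)=I-\nu^2H_1H_2$. With $\mathbf Q=I_2\otimes Q$, this gives

$$\mathbb E_2\Psi=\frac{\mathbb E[\,nQ_{11}\,f^\top Qf\,e^\Phi]}{\mathbb E\,e^\Phi},\qquad\Phi=-\tfrac12\sum_i\log\det(I-\nu_i^2\,h\mathbf Qh\mathbf Q^\top).$$

The normalizing constants of the prior cancel, so we may use (13) with the indicator of $E_1,E_2\in\mathcal E$ inserted.

Outside an event of probability at most $\exp(-N^{0.01})$, we have $E_1\in\mathcal E$, $\|G\|_F\le N^{0.01}$ and $\|E_2^\top E_2-I\|\le N^{-0.45}$. There, expanding the determinant and using (10) gives $\Phi=\frac12\langle G,\mathcal TG\rangle+O(N^{-0.43})$, where

$$\mathcal TG=\eta\big[\Pi G\Pi^\top+\Pi^\top G\Pi-\rho^2(\Pi G\Pi+\Pi^\top G\Pi^\top)\big].$$

Likewise $nQ_{11}f^\top Qf=G_{11}f^\top Gf+O(N^{-0.43})$.

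The exact and the approximate integrands have second moments at most $e^{CK^2}$, so the exceptional event is negligible. Also $\mathbb Ee^{\langle G,\mathcal TG\rangle/2}\ge1$ by Jensen's inequality. Under this exponential tilt, $G$ is Gaussian with covariance $(I-\mathcal T)^{-1}$. Therefore

$$\mathbb E_2\Psi=\sum_{j,k}f_jf_k\,\mathcal G_{jk}+O(N^{-0.4}), \tag{15}$$

where $\mathcal G_{jk}$ is the entry of $\sum_m\mathcal T^m$ between $(1,1)$ and $(j,k)$.

**Step 5. Counting walks.** The number $\mathcal G_{jk}=\mathcal G_{kj}$ is a sum over walks from $(1,1)$ to $(j,k)$ with steps $(\pm1,\pm1)$. Each step has weight at most $\eta$ in absolute value. Put $\widetilde{\mathcal G}_{jk}=\eta^{-(j+k-2)/2}\mathcal G_{jk}$. After this rescaling, the step $(1,1)$ has weight $1$, the step $(-1,-1)$ has weight $\eta^2$, and the other two have absolute weight at most $\eta$.

Sum over the second coordinate. An upward step of the first coordinate then has weight at most $1+\eta$, and a downward step at most $\eta(1+\eta)$. Using $\binom im\le(1+4\eta)^i(4\eta)^{-m}$,

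$$\sum_k|\widetilde{\mathcal G}_{jk}|\le\sum_{m\ge0}\binom{j-1+2m}m(1+\eta)^{j-1+2m}\eta^m\le e^{5K\eta}\sum_{m\ge0}\Big(\frac{e^{10\eta}}4\Big)^m\le2e^{5K\eta}.$$

By symmetry this also bounds $\|\widetilde{\mathcal G}\|$. So the sum in (15) is at most $2e^{5K\eta}\sum_jf_j^2\eta^{j-1}$. Since $t^4/n=O(N^{0.1})$, (14) and (7) give

$$t^4\|\mathcal K\|_F^2\le\frac{64N^2}{s^2n}\,e^{5K\eta}a^2\sum_{j=0}^{K-1}\kappa'^j+o(1)=\frac1{16}+o(1).\qquad∎$$

The third-moment estimate in the next proof is familiar from stochastic localization (Eldan, 2013).

**Lemma 9 (Gaussian approximation).** *Let $X\in\mathbb R^m$ be bounded and centered, and let $y=X+N(0,I)$ with independent noise. Suppose the law of $X$, and its law given any value of $y$, have Poincaré constant $v\le1$. Then the Kullback–Leibler divergence of the law of $y$ from $N(0,I+\operatorname{Cov}X)$ is at most $16mv^3$.*

*Proof.* The score of $y$ is $\mathbb E[X\mid y]-y$. The Hessian of its $i$-th coordinate is $T_i=\mathbb E[\bar X_i\bar X\bar X^\top\mid y]$, where $\bar X=X-\mathbb E[X\mid y]$. By Cauchy–Schwarz and the Poincaré inequality,

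$$\|T_i\|_F^2=\mathbb E[\bar X_i\,\bar X^\top T_i\bar X\mid y]\le\sqrt v\,\big(4v\,\mathbb E[|T_i\bar X|^2\mid y]\big)^{1/2}\le2v^{3/2}\|T_i\|_F.$$

Thus $\sum_i\|T_i\|_F^2\le4mv^3$.

The law of $y$ has Poincaré constant $1+v\le2$. Applying this twice shows that the score is within squared $L^2$ distance $16mv^3$ of an affine map. By integration by parts, its projection on affine maps is $-(\operatorname{Cov}y)^{-1}y$, which is the Gaussian score. Since $\|\operatorname{Cov}y\|\le2$, the logarithmic Sobolev inequality completes the proof. ∎

*Proof of Theorem 1.* **Step 1. Analytic continuation.** Let $\kappa<1$, take $\delta$ from Lemma 4, and put $F=\sum_{j=0}^LF_j$. Substituting $Z_i=A+W_i$ shows that the coefficient of $\alpha^k$ in $F(\alpha)$ is $\widehat m_k$ for $k\le L$. Since $\phi(0)=0$, the estimator $\widehat\theta$ is the degree-$L$ Taylor polynomial of $F\circ\phi$ evaluated at $t_0$. Note that $\phi(t_0)=\beta$.

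Let $t_1=1-e^{-\beta/\delta-1}>t_0$. For $|t|\le t_1$,

$$-\delta\log2\le\operatorname{Re}\phi(t)\le\beta+\delta,\qquad|\operatorname{Im}\phi(t)|\le\pi\delta/2.$$

So $\phi(t)$ is within $2\delta$ of $[0,\beta]$. Lemmas 4 and 5 give $\mathbb E|F(\phi(t))|^2\le C$ on this disc. Cauchy's estimates, applied in $L^2$, yield

$$\|\widehat\theta-F(\beta)\|_{L^2}\le C(t_0/t_1)^L=o(1/N).$$

**Step 2. Variance at $\beta$.** We have $F_0(\beta)=\theta(A)$. Apply part 1 of Lemma 4, and Lemma 5 with $q=\max\{\kappa_N,\frac12\}$:

$$N\,\mathbb E|F(\beta)-\theta(A)|^2=N\sum_{j=1}^L\mathbb E|F_j(\beta)|^2\le\frac{C_\beta}{1-\kappa_N}.$$

**Step 3. Arbitrary $\kappa$.** The error $\widehat m_k-b^\top A^kc$ is the $k$-th Taylor coefficient of $\sum_{j=1}^kF_j$. Part 2 of Lemma 4, Lemma 5 and Cauchy's estimate give $\operatorname{Var}\widehat m_k\le C^k/N$ for $k\le L$. Hence $\sum_{k\le L'}\beta^k\widehat m_k$ has mean squared error at most $C\beta^{2L'}+C^{L'}/N$. Take $L'$ to be a small multiple of $\log N$. ∎

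*Proof of Theorem 2.* **Step 1. Total variation.** The law of $D$ does not depend on $\sigma$. Condition on $D\in\mathcal D$ and apply Lemma 9 to $X=t(Eu_1,\sigma Ef)$. Conditioning on $y$ multiplies the posterior of $E$ by a log-concave function. By Lemma 8 we may therefore take $v=4t^2/n=O(N^{-0.45})$, so that $nv^3\to0$.

Thus the conditional law of $y$ is within $o(1)$, in total variation, of $N(0,\Upsilon_\sigma)$, where $\Upsilon_\sigma=I+\operatorname{Cov}(X\mid D)$. The two covariances differ only in their off-diagonal blocks $\sigma t^2\mathcal K$ and $\sigma t^2\mathcal K^\top$. By symmetry, the Kullback–Leibler divergence between the two Gaussians is the same in both directions. It equals

$$\tfrac14\operatorname{tr}\big[(\Upsilon_+-\Upsilon_-)(\Upsilon_-^{-1}-\Upsilon_+^{-1})\big]\le\tfrac14\|\Upsilon_+-\Upsilon_-\|_F^2=2t^4\|\mathcal K\|_F^2.$$

By Pinsker's inequality and Lemmas 7 and 8, the two mixture laws of the sample are within $\frac14+o(1)$ in total variation.

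**Step 2. From testing to estimation.** Every test of $\sigma$ has average error at least $\frac38-o(1)$. By Lemma 6, outside an event of probability $o(1)$, the sign of $\widetilde\theta-\bar\theta$ equals $\sigma$ whenever $|\widetilde\theta-\theta(A_\sigma)|<\Delta/2$. The probability bound follows with $\Delta_N=\Delta/2$.

**Step 3. Choice of $g$ and $K$.** If $\kappa\le1$, fix $K$ and take $g$ so small that $CKg^2\le1$ in (9). For $\kappa<1$, choose $K$ with $\kappa^K\le\frac12$. For $\kappa=1$ we get $\liminf N\Delta^2\ge K/C_\beta$ for every $K$, and a diagonal argument gives part 2. If $\kappa>1$, fix $g$ with $Cg^2\le\frac12\log\kappa$ and take $K=\lfloor\delta_0\log N\rfloor$. The last term of the sum in (9) gives part 3. ∎

*Proof of Theorem 3.* **Step 1. A fixed point equation.** Least squares is equivariant under linear changes of coordinates, so assume $\Sigma=I$ and $|b|=|c|=1$. Put $R=R_\beta$, $\Omega=I-AA^\top$ and $T=(\sum_ix_ix_i^\top)^{-1/2}$. Then $\widehat A=A+\Omega^{1/2}GT$, where $G$ is a standard Gaussian $d\times d$ matrix independent of $T$. Let

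$$u=TRc,\qquad M=\beta TR\,\Omega^{1/2},\qquad v=\beta\Omega^{1/2}R^\top b.$$

The vector $y=GT(I-\beta\widehat A)^{-1}c$ solves $y=G\xi$ with $\xi=u+My$. The estimation error is $v^\top y$, and $|v|\le C_\beta$.

The identity

$$(I-\beta A)(I-\beta A)^\top-(1-\beta^2)\Omega=(A-\beta I)(A-\beta I)^\top$$

gives $R\Omega R^\top\preceq I/(1-\beta^2)$. By Theorem 10, $\|T\|=O_P(N^{-1/2})$ and $\operatorname{tr}T^2\to\gamma/(1-\gamma)$. Hence $|u|$ and $\|M\|$ are $O_P(N^{-1/2})$, and

$$\|M\|_F^2\le\frac{\beta^2\gamma}{(1-\beta^2)(1-\gamma)}+o_P(1).$$

The constant on the right is below one because $\gamma<1-\beta^2$.

**Step 2. Gaussian comparison.** Condition on $T$. Since $M$ is invertible, $y=M^{-1}(\xi-u)$ is a continuous function of $\xi$. Apply Theorem 11 to $|G\xi-y|=\max_{|\zeta|=1}\zeta^\top(G\xi-y)$ on compact subsets of $\{\xi:|v^\top y|\ge t\}$, and exhaust that set. The probability that the error is at least $t$ in absolute value is at most twice the probability that some $\xi$ in this set satisfies

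$$|\varepsilon|\le|g_2^\top\xi|,\qquad\varepsilon:=y-|\xi|g_1,$$

where $g_1,g_2$ are independent standard Gaussian vectors.

With probability tending to one, $|Mg_1|$ and $|M^\top g_2|$ are at most some $q<1$. Because $\xi=u+|\xi|Mg_1+M\varepsilon$, every such $\xi$ obeys

$$(1-q)|\varepsilon|\le|g_2^\top u|+|\xi|\,|g_2^\top Mg_1|,\qquad(1-q)|\xi|\le|u|+\|M\|\,|\varepsilon|.$$

Now $g_2^\top Mg_1=O_P(1)$ and $\|M\|\to0$. So $|\varepsilon|+|\xi|=O_P(N^{-1/2})$, uniformly over these $\xi$. Therefore $v^\top y=|\xi|\,v^\top g_1+v^\top\varepsilon=O_P(N^{-1/2})$, and the claim follows on taking $t$ to be a large multiple of $N^{-1/2}$. ∎

## 4 Auxiliary statements

A law has *Poincaré constant* $v$ if $\operatorname{Var}F\le v\,\mathbb E|\nabla F|^2$ for all smooth $F$. A density $e^{-\varphi}$ on a convex set is *$m$-strongly log-concave* if $\nabla^2\varphi\succeq mI$.

**Theorem 10 (Gaussian and log-concave measures).**

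1. *An $m$-strongly log-concave law has Poincaré constant $1/m$.*
2. *If $\varphi_\Upsilon$ is the $N(0,\Upsilon)$ density, then $\mathrm{KL}(q\,\|\,\varphi_\Upsilon)\le\frac12\|\Upsilon\|\int|\nabla\log(q/\varphi_\Upsilon)|^2q$ for every smooth density $q$.*
3. *A $1$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.*
4. *For $k\le m$, the singular values of a standard Gaussian $m\times k$ matrix $X$ lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. If $k/m\to\gamma\in(0,1)$, then $\operatorname{tr}(X^\top X)^{-1}\to\gamma/(1-\gamma)$ in probability.*

*Proof.* Part 1 is due to Brascamp and Lieb (1976). Parts 2 and 3 are in Ledoux (2001). Part 4 follows from Davidson and Szarek (2001) and Marchenko and Pastur (1967). ∎

**Theorem 11 (Gordon's comparison).** *Let $G,g_1,g_2$ have independent standard Gaussian entries. Let $\psi$ be continuous on a product of compact sets. For every real $t$,*

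$$\mathbb P\Big(\min_\xi\max_\zeta\ [\zeta^\top G\xi+\psi(\xi,\zeta)]<t\Big)\le2\,\mathbb P\Big(\min_\xi\max_\zeta\ [\,|\xi|g_1^\top\zeta+|\zeta|g_2^\top\xi+\psi(\xi,\zeta)]\le t\Big).$$

*Proof.* This form is given by Thrampoulidis, Oymak and Hassibi (2015). ∎
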